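# Agnostic Learning of Bounded-Treewidth Markov Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to predict as well as the best Markov network of treewidth $k$ when the graph is unknown and the data are arbitrary. For $k=1$ this is achieved by the Chow–Liu algorithm, while for $k\ge2$ finding the best network is NP-hard. We show that its log loss can nevertheless be matched in polynomial time for every fixed $k$. For $n$ variables with $q$ values each, our deterministic online algorithm has regret $\frac d2\log N+d+O(kn\log^2n)$ on every sequence of length $N$, where $d\le nq^{k+1}$ is the number of parameters of one network. The coefficient of $\log N$ is optimal. Given $\tilde O(nq^{k+1}/\varepsilon)$ samples from any distribution, the algorithm returns with high probability a model whose KL error is within $\varepsilon$ of that of the best treewidth-$k$ network. Up to logarithms, this many samples are needed even for a known graph and a well-specified model. The output can be evaluated and sampled exactly. The method learns, one application of Bayes' rule at a time, to imitate inference in the best graph, which it never identifies.

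## 1 Introduction

A Markov network (MN) describes a joint distribution through the interactions of small groups of variables. MNs of bounded treewidth are especially useful, because their probabilities can be computed exactly and they have few parameters. In applications the graph is rarely known, and the data are rarely generated by such a network. The natural goal is therefore *agnostic*: given samples from an arbitrary $P$, find a tractable distribution $\hat Q$ with

$$\mathrm{KL}(P\|\hat Q)\le\min_{Q\in\mathcal M_k}\mathrm{KL}(P\|Q)+\varepsilon, \tag{1}$$

where $\mathcal M_k$ contains all MNs of treewidth at most $k$ on $n$ variables with $q$ values each.

For trees, (1) is attained by the algorithm of Chow and Liu (1968). It needs $\tilde O(q^2n/\varepsilon+n^2/\varepsilon^2)$ samples, and the second term is unavoidable for a learner that outputs a tree (Höffgen, 1993; Bhattacharyya et al., 2021). Nearly linear sample sizes suffice when $P$ is itself a tree model (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021).

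For $k\ge2$, maximizing the likelihood over $\mathcal M_k$ is NP-hard (Srebro, 2003). Karger and Srebro (2001) recover a fraction, depending on $k$, of the best gain over the independent model, which can leave an excess error linear in $n$. Other polynomial-time methods restrict $P$. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) search for separators by testing conditional independence. They require $P$ to have, at least approximately, a thin junction tree with sufficiently strong dependencies. Abbeel et al. (2006) use bounded degree and positivity. An arbitrary $P$ may have no approximate conditional independences at all.

The closest work is that of Bhattacharyya et al. (2024), who obtain (1) by running exponential weights over graph structures. Their method is efficient when weighted structures can be counted or sampled. This covers trees, where the matrix-tree theorem applies (see also Meilă and Jaakkola, 2006), Bayesian networks of bounded in-degree on a *known* chordal skeleton, and networks whose moral graph has a bounded vertex cover. To our knowledge, it has remained open whether (1) is achievable in polynomial time for $k=2$, with any polynomial number of samples.

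We show that it is achievable for every fixed $k$, with a sample size that is optimal up to logarithms in $n$, $q$ and $\varepsilon$ simultaneously. The result follows from a regret bound that holds for individual sequences.

Our approach rests on a property of Bayes' rule: it replaces a product of conditional probability tables by another product with the same value, so it conserves the total log loss. Any network in $\mathcal M_k$ can be converted into the form $\prod_jQ(x_j\mid x_1,\dots,x_{j-1})$ by $O(n\log n)$ such steps on small tables. There are exponentially many conversions, but only polynomially many kinds of intermediate table. Moreover, each intermediate table predicts observed variables, so it has a loss that can be measured. We keep one table of each kind and let it learn for itself which step should produce it. The errors of these local learners add up along the conversion of the best network, whether or not the learners agree on a graph.

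Several ingredients are known. Exchanging two tables by Bayes' rule is arc reversal (Shachter, 1986). Our conversion uses tree contraction (Miller and Reif, 1985; Bodlaender, 1988), which Delcher et al. (1996) applied to logarithmic-time inference in a known network. Networks of locally trained mixtures appear in Veness et al. (2017), where all units predict the same target. Our local update is Soft-Bayes (Orseau et al., 2017), and its high-probability analysis follows the shifted-loss idea of van der Hoeven et al. (2023). The new step is to use conservation of loss to replace the search over graphs by separate local learning problems.

Section 2 sets up the problem. Section 3 gives the conversion of a network into sequential form. Section 4 describes the estimator, and Section 5 states its guarantees. Proofs are in the appendices.

## 2 Background and Preliminaries

Throughout, $V=[n]=\{1,\dots,n\}$, the alphabet $\Sigma$ has $q\ge2$ symbols, and $1\le k<n$. Logarithms are natural. Neither $P$ nor the members of $\mathcal M_k$ need to be strictly positive.

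### 2.1 Background and Motivation

**Definition 1 (Treewidth-$k$ MN).** A tree decomposition of width at most $k$ is a tree whose nodes $u$ carry bags $B_u\subseteq V$ of size at most $k+1$, such that the nodes containing any given variable form a nonempty connected set. A distribution $Q$ on $\Sigma^n$ belongs to $\mathcal M_k$ if $Q(x)=\prod_u\phi_u(x_{B_u})$ for some such decomposition and some functions $\phi_u\ge0$.

It is convenient to introduce the variables one at a time.

**Definition 2 (Scheme).** A scheme is a tree on $\{0\}\cup V$, rooted at $0$, with bags of size at most $k+1$, such that $B_0=\emptyset$ and $B_v\setminus B_p=\{v\}$ whenever $p$ is the parent of $v$. We write $\mathrm{pa}(v)=B_v\setminus\{v\}$.

In a scheme, the nodes whose bags contain $v$ form a connected set with top node $v$. So a scheme is a tree decomposition, and $\mathrm{pa}(v)$ consists of proper ancestors of $v$.

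**Theorem 1 (See e.g. Lauritzen, 1996).** *$Q\in\mathcal M_k$ if and only if $Q(x)=\prod_{v\in V}\kappa_v(x_v\mid x_{\mathrm{pa}(v)})$ for some scheme and some conditional distributions $\kappa_v$.*

This is the junction tree factorization, with the chain rule applied to the new variables of each bag.

The $i$-th variable in a top-down order has $|\mathrm{pa}(v)|\le\min(i-1,k)$. Hence the number of free parameters satisfies

$$\sum_{v\in V}(q-1)q^{|\mathrm{pa}(v)|}\le d:=q^k-1+(n-k)(q-1)q^k. \tag{2}$$

We also consider an online problem. In round $t$ the learner announces a distribution $Q_t$ on $\Sigma^n$, observes $x^t\in\Sigma^n$, and loses $-\log Q_t(x^t)$. Its regret is its total loss minus that of the best $Q\in\mathcal M_k$ in hindsight.

There are only $n^{O(k)}$ possible pairs $(v,\mathrm{pa}(v))$, so all the candidate factors can be estimated. The difficulty is to combine them into a normalized distribution that is as good as the best valid selection of factors. We do so without computing a selection.

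### 2.2 Definitions

**Notations.** For $A\subseteq V$, $x_A$ is the corresponding subvector of $x$. The sum $\sum_{x_A}f$ runs over these coordinates and leaves the others fixed. We set $[0]=\emptyset$.

**Definition 3 (Table).** Let $A,C\subseteq V$ be disjoint. A table of type $(A\mid C)$ is a function $f:\Sigma^n\to(0,1]$ that depends only on $x_{A\cup C}$ and satisfies $\sum_{x_A}f=1$. We call $A$ the *head* and $C$ the *context*. A table with empty head is the constant $1$.

Contexts may be large, but only by containing a prefix of $x$ that has already been read.

**Definition 4 (Cell).** A cell is a quadruple $c=(j,r,A,S)$ of one of two kinds.

- An *input cell* is $(1,0,\{v\},S)$ with $v\in V$, $S\subseteq V\setminus\{v\}$ and $|S|\le k$.
- A *working cell* has $j\in[n]$, $r\in[6n]$, and disjoint sets $A,S\subseteq\{j,\dots,n\}$ with $|A|+|S|\le3k+4$.

The *stage* of $c$ is $j$, and its *type* is $(A\mid S\cup[j-1])$. One cell *precedes* another if its pair $(j,r)$ is lexicographically smaller. The $j$-th *output cell* is $o_j=(j,6n,\{j\},\emptyset)$.

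A pair $(A,S)$ can be encoded by a word of length $3k+4$ over $2n+1$ letters. The number of cells is therefore at most

$$M:=(6n^2+1)(2n+1)^{3k+4}.$$

The cells depend on neither the data nor a graph.

## 3 Factorization over Cells

This section shows how to pass from the factorization in Theorem 1 to a factorization over the output cells.

### 3.1 Fundamental Properties

**Proposition 1.** *Let $f_1,f_2$ be tables of types $(A_1\mid C_1)$ and $(A_2\mid C_2)$, and let $A\cap C=\emptyset$. Each of the following rules gives a table of type $(A\mid C)$.*

- ***Product:*** *$f_1f_2$, if $A$ is the disjoint union of $A_1$ and $A_2$, $C_1\subseteq C$, and $C_2\subseteq C\cup A_1$.*
- ***Marginal:*** *$\sum_{x_{A_1\setminus A}}f_1$, if $A\subseteq A_1$ and $C_1\subseteq C$.*
- ***Conditional:*** *$f_1/\sum_{x_A}f_1$, if $A\subseteq A_1$ and $C_1\cup(A_1\setminus A)\subseteq C$.*

Indeed, each function is positive and depends only on $x_{A\cup C}$. The last two clearly sum to one. For the product, sum first over $x_{A_2}$, on which $f_1$ does not depend, and then over $x_{A_1}$.

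Whether a rule applies depends only on types, so we can speak of applying rules to cells.

**Definition 5 (Derivation).** A derivation transforms a collection of cells by moves of two kinds.

- A *merge* removes two cells and creates one cell from them by the product rule.
- A *split* removes a cell with head $A$ and creates two cells from it. One has head $A'\subseteq A$ and uses the marginal rule. The other has head $A\setminus A'$ and uses the conditional rule.

In each move, the removed cells must precede the created ones.

Both moves conserve the product of the tables involved. For a split, this is the identity

$$f=\Big(\sum_{x_{A\setminus A'}}f\Big)\cdot\frac{f}{\sum_{x_{A\setminus A'}}f}. \tag{3}$$

For example, start with $f(x_3)\,g(x_1\mid x_3)\,h(x_2\mid x_3)$. Merging the first two tables and splitting the result gives $a(x_1)\,f'(x_3\mid x_1)$. Merging $f'$ with $h$ and splitting again gives $b(x_2\mid x_1)\,f''(x_3\mid x_1,x_2)$. The tables $a,b,f''$ express the original distribution in the order $1,2,3$.

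### 3.2 Short Derivations

The order $1,\dots,n$ may be unrelated to the graph. Even so, a short derivation always exists. Put

$$h:=1+\lfloor\log_{4/3}n\rfloor,\qquad J:=3n(h+1)=O(n\log n).$$

**Theorem 2.** *For every scheme there is a derivation that starts from the $n$ input cells $(1,0,\{v\},\mathrm{pa}(v))$, creates at most $J$ cells, and ends with $o_1,\dots,o_n$ together with cells of empty head.*

The proof is in Appendix A. It first reorganizes the tables into a tree of depth at most $h$. It then moves each variable in turn to the root, which affects only the tables on one path.

## 4 Estimating Tables from Samples

The learner does not know which derivation to follow, so it maintains a table in every cell.

A *recipe* for a working cell $c$ of type $(A\mid C)$ is an application of a rule of Proposition 1 to cells preceding $c$ that gives type $(A\mid C)$. We also count the uniform table $q^{-|A|}$ as a recipe. Every working cell then has between one and

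$$K:=(M+1)^2$$

recipes, and $\log K=O(k\log n)$.

We round probabilities to keep them positive and their encodings short. Let $\gamma_t=(t+1)^{-2}$. For a positive probability vector $p$ of length $D$, let $G$ be the least power of two with $G\ge D/\gamma_t$. The numbers $\lceil(1-\gamma_t)Gp_i\rceil/G$ sum to at most $1-\gamma_t+D/G\le1$. Add the remainder to the first of them, and call the resulting probability vector $\mathrm{rnd}_t(p)$. Then

$$\mathrm{rnd}_t(p)_i\ge(1-\gamma_t)p_i,\qquad \mathrm{rnd}_t(p)_i\ge\frac{\gamma_t}{2D}. \tag{4}$$

**The algorithm.** Each working cell $c$ holds a probability vector $w_{t,c}$ on its recipes, which is uniform for $t=1$. In round $t$, tables $f_{t,c}$ are defined in order of precedence.

1. An input cell $c=(1,0,\{v\},S)$ uses the estimate of Krichevsky and Trofimov (1981):
$$f_{t,c}(x)=\frac{\#\{s<t:\ x^s_S=x_S,\ x^s_v=x_v\}+1/2}{\#\{s<t:\ x^s_S=x_S\}+q/2}.$$

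2. In a working cell $c$ with head $A$, recipe $i$ produces a table $g_{t,c,i}$ from the round-$t$ tables of preceding cells. Let $\bar g_{t,c}=\sum_iw_{t,c,i}\,g_{t,c,i}$. For each value of the context, apply $\mathrm{rnd}_t$ to the vector $x_A\mapsto\bar g_{t,c}(x)$. The result is $f_{t,c}$.

3. The learner announces
$$Q_t(x)=\prod_{j=1}^nf_{t,o_j}(x).$$

4. After observing $x^t$, each working cell sets $w_{t+1,c}=\mathrm{rnd}_t(w')$, where
$$w'_i=\frac{w_{t,c,i}}2\left(1+\frac{g_{t,c,i}(x^t)}{\bar g_{t,c}(x^t)}\right).$$

The vector $w'$ sums to one. Since $f_{t,o_j}$ has type $(\{j\}\mid[j-1])$, the function $Q_t$ is a probability distribution. All round-$t$ tables, as functions on $\Sigma^n$, are determined by $x^1,\dots,x^{t-1}$.

**Proposition 2.** *Each of the following takes $(nq)^{O(k)}\,\mathrm{polylog}(t+1)$ bit operations: evaluating $Q_t(x)$ and its conditionals $Q_t(x_j\mid x_{[j-1]})$ exactly at a given $x$, drawing an exact sample from $Q_t$, and performing the update of round $t$.*

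Appendix B gives the proof.

From $N$ independent samples we return the progressive mixture (see e.g. Yang and Barron, 1999)

$$\hat Q=\frac1N\sum_{t=1}^NQ_t. \tag{5}$$

It is evaluated by averaging, and sampled by first drawing $t$ uniformly.

## 5 High-dimensional Agnostic Guarantees

We begin with the online result, which makes no assumption on the data.

**Theorem 3.** *For every $N\ge1$, every sequence $x^1,\dots,x^N\in\Sigma^n$ and every $Q\in\mathcal M_k$,*

$$\sum_{t=1}^N\log\frac1{Q_t(x^t)}\le\sum_{t=1}^N\log\frac1{Q(x^t)}+R_N,$$

*where*

$$R_N:=\frac d2\log N+d+2J\log(4K)=\frac d2\log N+d+O(kn\log^2n).$$

The proof is in Appendix C. The class $\mathcal M_k$ contains a smooth family of dimension $d$ on a single graph. By the lower bound of Rissanen (1984), every predictor has worst-case regret at least $(d/2-o(1))\log N$ against such a family as $N\to\infty$. So the leading constant is optimal.

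The price of not knowing the graph is the last term of $R_N$, which depends on neither $N$ nor $q$. Working tables have up to $q^{3k+4}$ entries for a given prefix, but these entries are computed from other tables and are not separately estimated. This is why the statistical cost involves only $q^{k+1}$.

Now let $\mathrm{OPT}_k(P)=\min_{Q\in\mathcal M_k}\mathrm{KL}(P\|Q)$.

**Theorem 4.** *Let $P$ be any distribution on $\Sigma^n$, and let $x^1,\dots,x^N$ be drawn independently from $P$. The estimator (5) is computed in time $N(nq)^{O(k)}\,\mathrm{polylog}(N+1)$ and has the following properties.*

- *In expectation, $\mathbb E\,\mathrm{KL}(P\|\hat Q)\le\mathrm{OPT}_k(P)+R_N/N$.*
- *Let $\beta=\log\big(2q^{3k+4}(N+1)^2\big)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{KL}(P\|\hat Q)\le\mathrm{OPT}_k(P)+\frac{2R_N+2(J+n)(\beta+2)\log\frac{J+n}\delta}{N}.$$

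Appendix D contains the proof. The excess error in the second bound is

$$O\!\left(\frac{d\log(2N)+kn\log n\,\log(qN)\,\log(n/\delta)}N\right).$$

Thus $\tilde O\big((nq^{k+1}+kn\log(1/\delta))/\varepsilon\big)$ samples give (1) with probability $1-\delta$. Even for trees, this improves on the high-probability agnostic bounds of Bhattacharyya et al. (2021, 2024), which are at least quadratic in $n/\varepsilon$.

The rate cannot be improved by more than logarithmic factors. The following lower bound is standard, and we prove it in Appendix E for completeness.

**Proposition 3.** *If $N\ge q^{k+1}$, every estimator $\tilde Q$ satisfies $\sup_{P\in\mathcal M_k}\mathbb E\,\mathrm{KL}(P\|\tilde Q)\ge d/(384N)$. This holds even if the graph is known.*

The theorems also apply to directed models. Consider a Bayesian network of in-degree at most $a$ whose skeleton has treewidth at most $b$. Adding to each bag the parents of its members shows that it is an MN of treewidth less than $(a+1)(b+1)$. A chordal skeleton has $b\le a$. Hence the chordal networks of Bhattacharyya et al. (2024) can be learned agnostically in polynomial time without knowing the skeleton.

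Two limitations should be noted. First, the learner is improper: $\hat Q$ need not lie in $\mathcal M_k$, which is why the NP-hardness of maximum likelihood does not apply. It supports evaluation, sampling, and conditioning on prefixes of an order chosen before training, but we do not claim efficient computation of arbitrary marginals. Second, the exponent of the running time grows linearly with $k$. The class $\mathcal M_k$ contains noisy parities of $k$ variables, for which no $n^{o(k)}$-time learner is known.

## A Proof of Theorem 2

Fix a scheme. We specify each created cell by its stage and type, and assign the indices $r$ at the end.

**Step 1: balancing.** All cells created in this step have stage $1$. We maintain a *live tree*, initially the scheme, and retire its non-root nodes one by one. The live parent of a node is its nearest live proper ancestor in the scheme. We keep the following invariant.

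> Each live node $u\ne0$ with live parent $p$ holds a cell with head $B_u\setminus B_p$ and context contained in $B_p$.

Initially $u$ holds the input cell of type $(\{u\}\mid\mathrm{pa}(u))$, so the invariant is true.

A node $u\neq0$ with live parent $p$ can be retired if it has at most one live child. Let $S_u$ be the union of the bags of its live neighbors at that moment, and let $A_u=B_u\setminus S_u$. Then $|A_u\cup S_u|\le3k+3$.

If $u$ has no live child, it keeps its cell and no move is made.

Suppose $u$ has one live child $z$. The node $u$ lies between $p$ and $z$ in the scheme, so $B_p\cap B_z\subseteq B_u$. Hence $(B_u\cup B_z)\setminus B_p$ is the disjoint union of $B_u\setminus B_p$ and $B_z\setminus B_u$. Merge the cells of $u$ and $z$, in that order, into a cell of type

$$\big((B_u\cup B_z)\setminus B_p\ \big|\ B_p\big).$$

Split this cell into a marginal of type $(B_z\setminus B_p\mid B_p)$, given to $z$, and a conditional of type $(A_u\mid B_p\cup B_z)$, given to $u$. The invariant is preserved.

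In both cases the retired node $u$ holds a cell with head $A_u$ and context contained in $S_u$. At most $3n$ cells are created in total. The heads of the current cells partition $V$ initially, and moves preserve this. So once every node of $V$ is retired, the sets $A_u$ partition $V$, with empty parts allowed.

We retire nodes in batches. Suppose $m\geq1$ non-root nodes are live. They form a forest, so fewer than $m/2$ of them have two or more children. Among the others, at least $m/4$ have the same parity of depth in the live tree. These form the next batch. No two of them are adjacent, so retiring one does not change the neighbors of another. Each batch leaves at most $3m/4$ non-root nodes. There are therefore at most $\min(h,n)$ batches.

**Step 2: the balanced tree.** For $u\in V$, consider the live neighbors of $u$ when it is retired. Let $\pi(u)$ be the one that is retired first, counting $0$ as last. Either $\pi(u)=0$, or $\pi(u)$ belongs to a later batch than $u$. With $A_0=S_0=\emptyset$, we claim that

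$$S_u\subseteq A_{\pi(u)}\cup S_{\pi(u)}. \tag{6}$$

The right side equals $B_{\pi(u)}\cup S_{\pi(u)}$. If $u$ had one live neighbor, then $S_u=B_{\pi(u)}$. If it had two, they become adjacent when $u$ is retired and remain adjacent until $\pi(u)$ is retired. So the bag of the other neighbor is contained in $S_{\pi(u)}$. This proves (6).

**Step 3: extracting the variables.** We process $j=1,\dots,n$ in turn, creating cells of stage $j$. Before $j$ is processed, the following invariant holds.

> The current cells are $o_1,\dots,o_{j-1}$ and one cell held by each $u\in V$. The cell of $u$ has head $A_u\setminus[j-1]$ and context contained in $S_u\cup[j-1]$.

For $j=1$ this was shown in Step 1.

Let $u_1$ be the node with $j\in A_{u_1}$, and put $u_{i+1}=\pi(u_i)$ until $\pi(u_\ell)=0$. Then $\ell\le\min(h,n)$. By (6), $S_{u_i}\subseteq\bigcup_{i'>i}A_{u_{i'}}$, and in particular $S_{u_\ell}=\emptyset$. Since the sets $A_u$ are disjoint, $j$ lies in no $S_{u_i}$, and in no $A_{u_i}$ with $i\ge2$. Write

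$$D_i=A_{u_i}\setminus[j],\qquad C_i=S_{u_i}\cup[j-1].$$

Let $e_1$ be the cell held by $u_1$. It has head $D_1\cup\{j\}$ and context contained in $C_1$. For $i=1,\dots,\ell$, make the following moves.

1. Split $e_i$ into a marginal $b_i$ of type $(\{j\}\mid C_i)$ and a conditional of type $(D_i\mid C_i\cup\{j\})$. Give the conditional to $u_i$.
2. If $i<\ell$, merge the cell of $u_{i+1}$ and $b_i$, in that order, into a cell $e_{i+1}$ of type $(D_{i+1}\cup\{j\}\mid C_{i+1})$.

The merge is valid because the cell of $u_{i+1}$ has head $D_{i+1}$ and context contained in $C_{i+1}$, while $C_i\subseteq C_{i+1}\cup D_{i+1}$ by (6). Outside $[j-1]$, each new type involves only variables of a set $A_u\cup S_u\cup\{j\}$, which has size at most $3k+4$.

The last marginal $b_\ell$ has type $(\{j\}\mid[j-1])$, and we take it to be $o_j$. Each $u_i$ now holds a cell with head $A_{u_i}\setminus[j]$ and context $S_{u_i}\cup[j]$. The other nodes do not have $j$ in their heads. So the invariant holds for $j+1$.

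Processing $j$ creates $3\ell-1$ cells. Including Step 1, each stage therefore has fewer than $6n$ created cells. Number them $r=1,2,\dots$ in order of creation, except that $o_j$ receives $r=6n$. Output cells are never removed, so every created cell is preceded by its sources. In total at most $3n+3nh=J$ cells are created. After $j=n$, all remaining cells other than the outputs have empty head. ∎

## B Proof of Proposition 2

Fix $x$. For each cell $c=(j,r,A,S)$, store the values of $f_{t,c}$ for all assignments to $A\cup S$, with the first $j-1$ coordinates fixed to $x_{[j-1]}$. This array has at most $q^{3k+4}$ entries.

Suppose a recipe of $c$ reads a cell of stage $j_1\le j$. Computing the array of that recipe varies only coordinates in $A\cup S$ or in the head of the cell being read. All of these have index at least $j_1$, so every required value is in the stored array of that cell. All arrays can thus be computed in order of precedence, with $MKq^{O(k)}$ arithmetic operations.

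After rounding, every stored weight and table entry is a rational number with $O(k\log(nq)+\log(t+1))$ bits. The same holds for the input tables. Between two roundings we form only sums of at most $K$ or $q^{3k+4}$ terms, products and quotients, nested to bounded depth. All intermediate numbers therefore have $(nq)^{O(k)}\log(t+1)$ bits.

The arrays contain the conditionals of $Q_t$ at $x$. For $x=x^t$ they contain everything needed for the update. Finally, the arrays of stage $j$ depend only on $x_{[j-1]}$. To sample, compute stage $j$, draw $x_j$ from the dyadic probability vector in $o_j$, and continue with stage $j+1$. ∎

## C Proof of Theorem 3

We first compare a working cell with any one of its recipes.

**Lemma 1.** *Fix a working cell $c$ and a recipe $i$. Let*

$$Z_t=\log\frac{g_{t,c,i}(x^t)}{f_{t,c}(x^t)},\qquad Y_t=\log\frac{1+e^{Z_t}}2.$$

*For every sequence, $\sum_{t\le N}Y_t\le\log(4K)$ and $\sum_{t\le N}Z_t\le2\log(4K)$.*

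*Proof.* By (4), $f_{t,c}\ge(1-\gamma_t)\bar g_{t,c}$. Hence the factor that multiplies $w_{t,c,i}$ in step 4 of the algorithm is at least $(1-\gamma_t)e^{Y_t}$. Applying (4) to the weights gives

$$w_{t+1,c,i}\ge(1-\gamma_t)^2e^{Y_t}w_{t,c,i}.$$

Now $w_{1,c,i}\ge1/K$, $w_{N+1,c,i}\le1$, and $\prod_{t\le N}(1-\gamma_t)=\frac{N+2}{2(N+1)}\ge\frac12$. This gives the first bound. The second follows from $(1+e^z)/2\ge e^{z/2}$. ∎

The next bound is classical. We include a proof to fix the constants.

**Lemma 2.** *For an input cell $c=(1,0,\{v\},S)$, any conditional distribution $\kappa$ and any sequence,*

$$\sum_{t\le N}\log\frac{\kappa(x^t_v\mid x^t_S)}{f_{t,c}(x^t)}\le(q-1)q^{|S|}\Big(\frac12\log N+1\Big).$$

*Proof.* Consider a value of $x_S$ that occurs $s\ge1$ times, with symbol counts $s_a$ for $a\in\Sigma$. Write $(y)_i=y(y+1)\cdots(y+i-1)$. On these rounds the estimator assigns probability $\prod_a(1/2)_{s_a}/(q/2)_s$, and $\kappa$ assigns at most $\prod_a(s_a/s)^{s_a}$.

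Let $U(i)=(1/2)_i/i^i$, with $U(0)=1$. The ratio $U(i+1)/U(i)=(i+\frac12)\,i^i/(i+1)^{i+1}$ is nonincreasing, because its logarithmic derivative is

$$\frac2{2i+1}-\log\Big(1+\frac1i\Big)\le0. \tag{7}$$

Hence $\prod_aU(s_a)\ge U(s)$. The ratio of the two probabilities is therefore at most

$$\frac{(q/2)_s}{(1/2)_s}=q\prod_{i=1}^{s-1}\Big(1+\frac{q-1}{2i+1}\Big)\le q\,s^{(q-1)/2},$$

where we used $1+y\le e^y$ and (7). Take logarithms, use $\log q\le q-1$, and sum over the values of $x_S$. ∎

Now fix $Q\in\mathcal M_k$. Take a scheme and factors $\kappa_v$ from Theorem 1, and a derivation from Theorem 2. For each cell put

$$L(c)=-\sum_{t\le N}\log f_{t,c}(x^t),$$

and let $\Delta=2\log(4K)$.

Every rule used by the derivation is a recipe of the cell that it creates. If a merge creates $c$ from $c_1,c_2$, that recipe produces $f_{t,c_1}f_{t,c_2}$ in round $t$. Lemma 1 gives

$$L(c)\le L(c_1)+L(c_2)+\Delta. \tag{8}$$

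If a split creates $c',c''$ from $c$, the two recipes produce tables whose product is $f_{t,c}$, by (3). Applying Lemma 1 to both gives

$$L(c')+L(c'')\le L(c)+2\Delta. \tag{9}$$

Thus the sum of $L$ over the current cells grows by at most $\Delta$ per created cell. Cells of empty head have $L=0$. Consequently

$$\sum_{t\le N}\log\frac1{Q_t(x^t)}=\sum_{j=1}^nL(o_j)\le\sum_{v\in V}L\big((1,0,\{v\},\mathrm{pa}(v))\big)+J\Delta. \tag{10}$$

By Lemma 2 and (2), the last sum is at most $\sum_{t\le N}\log(1/Q(x^t))+d(\frac12\log N+1)$. ∎

## D Proof of Theorem 4

The running time follows from Proposition 2.

For a fixed scheme, $\mathrm{KL}(P\|Q)$ is minimized by the factors $P(x_v\mid x_{\mathrm{pa}(v)})$. There are finitely many schemes, so some scheme satisfies

$$\mathrm{OPT}_k(P)=\sum_{v\in V}H(X_v\mid X_{\mathrm{pa}(v)})-H(X),\qquad X\sim P, \tag{11}$$

where $H$ is entropy. Fix this scheme and its derivation. Neither depends on the sample. By convexity,

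$$\mathrm{KL}(P\|\hat Q)\le\frac1N\sum_{t\le N}\mathrm{KL}(P\|Q_t). \tag{12}$$

Since $Q_t$ is independent of $x^t$, taking expectations in Theorem 3 proves the first claim.

For the second claim we use a martingale inequality. Let $\mathbb E_t$ denote expectation given $x^1,\dots,x^{t-1}$, and put $\psi(y)=y+1-e^{-y}$.

**Lemma 3.** *Let $Y_t$ be an almost surely finite function of $x^1,\dots,x^t$ with $Y_t\le\beta$. With probability at least $1-\delta'$,*

$$\sum_{t\le N}\mathbb E_t\psi(Y_t)\le2\sum_{t\le N}Y_t+2(\beta+2)\log\frac1{\delta'}.$$

*Proof.* Let $\varphi(y)=e^{-y}-1+y\geq0$ and $\lambda=1/(\beta+2)$.

For $y\le0$, comparing power series gives $\varphi(\lambda y)\le\lambda^2\varphi(y)$. For $y\ge0$, we have $\varphi(\lambda y)\le\lambda^2y^2/2$ and $y^2\le(2+y)\varphi(y)$. The last inequality holds because $(2+y)\varphi(y)-y^2$ vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$.

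So for all $y\le\beta$ we have $\varphi(\lambda y)\le\frac\lambda2\varphi(y)$. Since $\psi(y)=2y-\varphi(y)$, this says

$$e^{-\lambda y}\le1-\frac\lambda2\psi(y).$$

Hence $\mathbb E_te^{-\lambda Y_t}\le\exp(-\frac\lambda2\mathbb E_t\psi(Y_t))$. Iterating, $\exp\big(\lambda\sum_{t\le N}(\frac12\mathbb E_t\psi(Y_t)-Y_t)\big)$ has expectation at most one. Markov's inequality completes the proof. ∎

Set $\delta'=\delta/(J+n)$ and $\Lambda=2(\beta+2)\log(1/\delta')$. Define

$$\bar L(c)=-\sum_{t\le N}\mathbb E_t\log f_{t,c}(x^t).$$

For $t\le N$, every table $f_{t,c}$ is at least $e^{-\beta}$. For working cells this follows from (4), and input tables are at least $1/(2N+q)$.

**Created cells.** For each cell created by the derivation, take the recipe that the derivation uses, and define $Z_t,Y_t$ as in Lemma 1. Then $Z_t\le\beta$, so $Y_t\le\beta$. Moreover,

$$Z_t=Y_t+\log(2-e^{-Y_t})\le\psi(Y_t).$$

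By Lemmas 1 and 3, with probability at least $1-\delta'$,

$$\sum_{t\le N}\mathbb E_tZ_t\le2\log(4K)+\Lambda. \tag{13}$$

**Input cells.** For $c=(1,0,\{v\},\mathrm{pa}(v))$, let

$$Y_t=\log\frac{P(x^t_v\mid x^t_{\mathrm{pa}(v)})}{f_{t,c}(x^t)}\le\beta.$$

Since $f_{t,c}$ is a table, $\mathbb E_te^{-Y_t}\le1$, and so $\mathbb E_tY_t\le\mathbb E_t\psi(Y_t)$. By Lemmas 2 and 3, with probability at least $1-\delta'$,

$$\bar L(c)\le N\,H(X_v\mid X_{\mathrm{pa}(v)})+(q-1)q^{|\mathrm{pa}(v)|}(\log N+2)+\Lambda. \tag{14}$$

There are at most $J+n$ events of the forms (13) and (14), so they all hold with probability at least $1-\delta$. The identity (3) holds at every $x$. Therefore (13) gives (8) and (9) with $\bar L$ in place of $L$ and $\Delta+\Lambda$ in place of $\Delta$. Summing along the derivation as in (10), and using (14) and (2), we get

$$\sum_{j=1}^n\bar L(o_j)\le N\sum_{v\in V}H(X_v\mid X_{\mathrm{pa}(v)})+d(\log N+2)+J\Delta+(J+n)\Lambda.$$

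The left side equals $\sum_{t\le N}\mathrm{KL}(P\|Q_t)+NH(X)$, and $d(\log N+2)+J\Delta\le2R_N$. The claim follows from (11) and (12). ∎

## E Proof of Proposition 3

Let $\Sigma=[q]$ and $\rho^2=q^{k+1}/(32N)$, so that $\rho<1/2$. Draw independent uniform signs $\sigma_{v,s,i}$ for $v>k$, $s\in\Sigma^k$ and $i\le\lfloor q/2\rfloor$.

Under $P_\sigma$, the vector $x_{[k]}$ is uniform. Given $x_{[k]}=s$, the other coordinates are independent. The coordinate $x_v$ takes the values $2i-1$ and $2i$ with probabilities $(1+\rho\sigma_{v,s,i})/q$ and $(1-\rho\sigma_{v,s,i})/q$. If $q$ is odd, the last symbol has probability $1/q$. Every $P_\sigma$ factorizes over the same bags $[k]\cup\{v\}$, so $P_\sigma\in\mathcal M_k$.

The likelihood factorizes over the signs, so they remain independent under the posterior. The Bayes estimator for KL loss is the posterior mean of $P_\sigma$. Since $P_\sigma(x)$ is multilinear in $\sigma$, this mean is $P_\mu$ with $\mu=\mathbb E[\sigma\mid\text{data}]$. Applying Pinsker's inequality to each pair of symbols gives

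$$\mathrm{KL}(P_\sigma\|P_\mu)\ge\frac{\rho^2}{q^{k+1}}\sum_{v,s,i}(\sigma_{v,s,i}-\mu_{v,s,i})^2.$$

If two sign vectors differ in one entry, the KL divergence between their $N$-sample laws is

$$\frac{2N\rho}{q^{k+1}}\log\frac{1+\rho}{1-\rho}\le\frac{8N\rho^2}{q^{k+1}}=\frac14.$$

Their total variation distance is then at most $1/2$, so any guess of a given sign is wrong with probability at least $1/4$. Hence $\mathbb E(\sigma_{v,s,i}-\mu_{v,s,i})^2\ge1/4$.

There are at least $(n-k)q^{k+1}/3$ signs. The Bayes risk is therefore at least

$$\frac{(n-k)\rho^2}{12}=\frac{(n-k)q^{k+1}}{384N}\ge\frac d{384N}.$$

The worst-case risk of any estimator is at least the Bayes risk. ∎
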